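\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tikhonov Regularized Primal-dual Dynamical Systems with Uncoordinated Time Scalings for Separable Convex Optimization:\\ Strong Convergence and Sharp Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a second-order plus first-order primal-dual system for linearly constrained separable convex problems that have a saddle point in Hilbert spaces. Only the primal variables are regularized. Each block has its own damping and its own time scaling $\beta_i$, and the ratios of the scalings may be unbounded and oscillate forever. We impose a damping inequality and derivative bounds on each block separately, and growth conditions on the dual scaling $\beta_0$. The Tikhonov parameters are asymptotic to one function $\epsilon$ and vary at most at a polynomial rate. We prove that the whole primal trajectory converges strongly to the minimal norm solution if $\beta_i\epsilon\to+\infty$ for every block. The weaker condition $t\beta_i\epsilon\to+\infty$ suffices if the constraint operator has closed range, the gradients are Lipschitz, $\inf\beta_i>0$ and $\beta_0\to+\infty$. For $\beta_0=t^p$ with $p>0$, $\beta_i\gtrsim t^p$ and $\epsilon=t^{-\nu}$, the resulting exponents $\nu=p$ and $\nu=p+1$ are sharp. In particular, if $\nu>p$, then for every operator with non-closed range an arbitrarily small relative perturbation of the primal scaling can cause exponential divergence, even with zero objective.
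\end{abstract}

\section{Introduction}

Let $\mathcal X_1,\dots,\mathcal X_m$ and $\mathcal Z$ be real Hilbert spaces. We are interested in the separable problem
\begin{equation}\label{P}
\min\ f(x):=\sum_{i=1}^m f_i(x_i)\qquad\text{s.t.}\qquad Ax:=\sum_{i=1}^mA_ix_i=b,
\end{equation}
where each $f_i:\mathcal X_i\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, each $A_i:\mathcal X_i\to\mathcal Z$ is linear and bounded, and $b\in\mathcal Z$.

Inertial dynamics for \eqref{P} with two blocks were developed by He et al.~\cite{HHF21} and Attouch et al.~\cite{ACFR}. For one block, He et al.~\cite{HHF22} showed that a first-order equation for the multiplier is enough, provided that it is evaluated at an extrapolated primal point. Following the unconstrained theory of Attouch et al.~\cite{ACR}, Zhu et al.~\cite{ZHF} added a vanishing Tikhonov term to a system of this mixed order so as to select the minimal norm solution.

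Our starting point is the work of Sun, Zheng and Teo~\cite{SZT}, who combined these ideas. For $m=2$ their system reads
\begin{equation}\label{SZT}
\left\{\begin{aligned}
&\ddot x_i+\gamma\dot x_i+\beta(t)\big(\nabla f_i(x_i)+A_i^*\lambda+A_i^*(Ax-b)+\epsilon(t)x_i\big)=0,\quad i=1,2,\\
&\dot\lambda=\beta(t)\big(A(x+\delta\dot x)-b\big).
\end{aligned}\right.
\end{equation}
Suppose that $\gamma\delta\ge1$, $0\le\dot\beta\le\beta/\delta$, $\epsilon$ is nonincreasing and integrable, and
\begin{equation}\label{key}
\beta(t)\epsilon(t)\to+\infty .
\end{equation}
Then \cite[Theorem 5.1]{SZT} gives $\liminf_{t\to+\infty}\|x(t)-x^*\|=0$, where $x^*$ is the minimal norm solution. The full limit is obtained there when the trajectory eventually stays on one side of the sphere of radius $\|x^*\|$. Li and Xiao~\cite{LX} have since removed this kind of condition for another mixed-order system. Ma et al.~\cite{MLX} obtain strong convergence by regularizing the multiplier as well.

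The purpose of a separable formulation is to let the blocks be handled by different agents or procedures. Yet all equations in \eqref{SZT} carry the same function $\beta$. The analysis depends on this, because the common coefficient makes the primal and dual terms cancel in the energy estimate; see also \cite[Section 4.2]{He}. Block-dependent coefficients appear in Luo and Zhang~\cite{LZ} and Li et al.~\cite{LZS}. They are tied together through the strong convexity moduli, and for merely convex blocks the scalings are proportional. In discrete time, variable metric Fej\'er theory~\cite{CV} requires the relative increases of the metric to be summable. The partially coordinated Tikhonov schemes of Kannan and Shanbhag~\cite{KS} use stepsizes that agree asymptotically.

We ask how much of this coordination is necessary. To this end we consider
\begin{equation}\label{S}
\left\{\begin{aligned}
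&\ddot x_i+\gamma_i(t)\dot x_i+\beta_i(t)\big(\partial f_i(x_i)+A_i^*\lambda+A_i^*(Ax-b)+\epsilon_i(t)x_i\big)\ni0,\quad 1\le i\le m,\\
&\dot\lambda=\beta_0(t)\big(A(x+\delta\dot x)-b\big),
\end{aligned}\right.
\end{equation}
for $t\ge t_0>0$. Here $\delta>0$, the functions $\beta_0,\beta_i,\epsilon_i$ are positive and locally Lipschitz, and the $\gamma_i$ are measurable and bounded. The index $i$ always ranges over $1,\dots,m$. We assume that \eqref{P} has a saddle point and that, for almost all large $t$, the following conditions hold.
\begin{itemize}
\item[(H1)] $|\dot\beta_i|\le C\beta_i$ and $\gamma_i+\dfrac{\dot\beta_i}{2\beta_i}\ge\gamma_*$ for a constant $\gamma_*>1/\delta$.
\item[(H2)] $-o(1)\le\delta\dot\beta_0/\beta_0\le1$.
\item[(H3)] There is a positive locally Lipschitz function $\epsilon\to0$ such that $\epsilon_i/\epsilon\to\pi_i\in(0,+\infty)$ and $t|\dot\epsilon|+t|\dot\epsilon_i|\le C\epsilon$.
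\end{itemize}
None of these conditions compares two time scalings. We write $x^*$ for the solution of \eqref{P} that minimizes $\sum_i\pi_i\|x_i\|^2$. It is the minimal norm solution when the $\pi_i$ are equal. Under these standing assumptions we prove the following results.
\begin{itemize}
\item[(i)] Let $t^\alpha\beta_0\epsilon$ be eventually nondecreasing for some $\alpha<1$. If $\beta_i\epsilon/\min\{1,\beta_0\}\to+\infty$ for each $i$, then every primal trajectory converges strongly to $x^*$ (Theorem~\ref{T1}). In particular, it is enough that each block satisfy \eqref{key} on its own. The operator $A$ is arbitrary and the $f_i$ may be nonsmooth.
\item[(ii)] Let $A$ have closed range, and let this range be spanned by blocks with Lipschitz gradients. If $\beta_0\to+\infty$ and $\inf\beta_i>0$, then $t\beta_i\epsilon\to+\infty$ suffices, and the primal-dual gap is $o(\epsilon)$ (Theorem~\ref{T2}). The hypothesis on the problem holds in finite dimension whenever all gradients are Lipschitz.
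\item[(iii)] The exponents are sharp (Theorem~\ref{T3} and Corollary~\ref{C}). Take $\beta_0=t^p$ with $p>0$ and $\epsilon_i=c_0t^{-\nu}$. Ask for convergence to $x^*$ for all objectives with Lipschitz gradients and all scalings $\beta_i\gtrsim t^p$ satisfying (H1). If $\ran A$ is not closed, this holds exactly when $\nu<p$. If $\ran A$ is closed, it holds for $\nu<p+1$, and it fails for $\nu>p+1$ whenever $\ker A\ne\{0\}$.
\item[(iv)] The Tikhonov parameters cannot be freed in the same way. If two of them decay with different exponents, so that (H3) fails, all trajectories of a smooth problem in $\mathbb R^3$ can be unbounded (Example~\ref{Ex}).
\end{itemize}
Thus, for power laws and general operators, condition \eqref{key} is exactly what allows the blocks to run without synchronization.

We use Lyapunov functions in which the distance to a solution is not weighted by the time scalings. The first is built on the sum of a primal and a dual optimality gap, a device used by Hong and Luo~\cite{HL} for ADMM with a small dual stepsize. The second uses a proximal point of the augmented Lagrangian, in the spirit of Zhang and Luo~\cite{ZL}. Here neither a small dual gain nor an error bound for the primal problem is needed. The counterexample in (iii) is a form of parametric resonance \cite[\S27]{LL}.

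Section 2 contains notation and two lemmas. Section 3 discusses existence and derives the basic estimates. Sections 4 and 5 are devoted to strong convergence and to sharpness, respectively.

\section{Preliminaries}

We equip $\mathcal X=\prod_i\mathcal X_i$ with the product inner product. Let $S$ and $f^*$ be the solution set and the optimal value of \eqref{P}. The existence of a saddle point means that $S\neq\emptyset$ and that, for some $\lambda^*\in\mathcal Z$,
\[
F(u):=f(u)-f^*+\ip{\lambda^*}{Au-b}\ge0\qquad\text{for all }u\in\mathcal X.
\]
Then $S=\{u:F(u)=0,\ Au=b\}$. The primal-dual gap used in \cite{SZT} is
\[
\mathcal G(u):=F(u)+\tfrac12\|Au-b\|^2 .
\]
Note that $|f(u)-f^*|\le\mathcal G(u)+\|\lambda^*\|\|Au-b\|$.

The letters $c,C$ denote positive constants that may change from line to line. In Sections 2--4, inequalities involving $t$ are asserted for almost all sufficiently large $t$. We often use the following consequence of Gr\"onwall's inequality:
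\begin{equation}\label{gron}
t\dot y\le-c_1y+c_2,\quad c_1>0\qquad\Longrightarrow\qquad\limsup_{t\to+\infty}y(t)\le c_2/c_1 .
\end{equation}

After multiplying $\epsilon$ by a constant, we may assume that $\epsilon\le\epsilon_i\le C\epsilon$. Set
\[
\mathcal E(t)u=(\epsilon_i(t)u_i)_i,\qquad R(t,u)=\frac12\sum_i\epsilon_i(t)\big(\|u_i\|^2-\|x_i^*\|^2\big).
\]
The function $R(t,\cdot)$ is $\epsilon(t)$-strongly convex, and (H3) gives
\begin{equation}\label{Rt}
|\partial_tR(t,u)|\le\frac{C\epsilon}{t}\big(\|u-x^*\|^2+\|u-x^*\|\big).
\end{equation}
The next lemma is a form of the classical Tikhonov selection argument.

\begin{lemma}\label{Ltik}
Uniformly in $u\in\mathcal X$, as $t\to+\infty$,
\[
R(t,u)+\tfrac18\big(F(u)+\|Au-b\|^2\big)\ge\tfrac{\epsilon}{4}\|u-x^*\|^2-o(\epsilon).
\]
\end{lemma}

\begin{proof}
We have $R(t,u)\ge\frac\epsilon2\|u-x^*\|^2+\ip{\mathcal Ex^*}{u-x^*}$. If the claim fails, there are $c>0$, $t_n\to+\infty$ and $u^n\in\mathcal X$ with
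\[
\frac14\|u^n-x^*\|^2+\frac{\ip{\mathcal E(t_n)x^*}{u^n-x^*}}{\epsilon(t_n)}+\frac{F(u^n)+\|Au^n-b\|^2}{8\epsilon(t_n)}\le-c .
\]
Hence $(u^n)$ is bounded and $F(u^n)+\|Au^n-b\|^2\to0$. A weak cluster point $u$ therefore belongs to $S$ and satisfies $\sum_i\pi_i\ip{x_i^*}{u_i-x_i^*}\le-c$. This contradicts the optimality condition for $x^*$.
\end{proof}

\begin{lemma}\label{Lmin}
Let $\psi_t$ be a continuous quadratic polynomial on $\mathcal X$ which is $\epsilon(t)$-strongly convex and whose coefficients are locally Lipschitz in $t$. Let $\xi(t)$ minimize $F+\psi_t$, and put $g(t)=-\nabla\psi_t(\xi(t))\in\partial F(\xi(t))$. Then $\xi$, $g$ and the minimal value are locally Lipschitz, and almost everywhere
\[
\frac{d}{dt}\min(F+\psi_t)=(\partial_t\psi_t)(\xi),\qquad\ip{\dot g_i}{\dot\xi_i}\ge0 .
\]
If $\nabla f_i$ is $L$-Lipschitz, then also $\|\dot g_i\|^2\le L\ip{\dot g_i}{\dot\xi_i}$ and $\|g_i\|^2\le2LF(\xi)$.
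\end{lemma}

\begin{proof}
Monotonicity of $\partial F$ gives
\[
\epsilon(t')\|\xi(t')-\xi(t)\|\le\|\nabla\psi_{t'}(\xi(t))-\nabla\psi_t(\xi(t))\|.
\]
This shows first that $\xi$ is locally bounded, and then that $\xi$ and $g$ are locally Lipschitz. The increment of the minimal value from $t$ to $t'$ lies between $(\psi_{t'}-\psi_t)(\xi(t'))$ and $(\psi_{t'}-\psi_t)(\xi(t))$, which gives the assertions about this value.

Since $g_i\in\partial f_i(\xi_i)+A_i^*\lambda^*$, the inequalities for $\dot g_i$ follow by applying monotonicity, or cocoercivity \cite[Corollary 18.17]{BC}, to difference quotients. Finally, a gradient step with stepsize $1/L$ in block $i$ decreases $F$ by at least $\|g_i\|^2/(2L)$, and $F\ge0$.
\end{proof}

\section{Existence of Trajectories and Basic Estimates}

A \emph{solution} of \eqref{S} is a pair $x\in W^{2,2}_{\rm loc}([t_0,+\infty);\mathcal X)$, $\lambda\in C^1([t_0,+\infty);\mathcal Z)$ that satisfies \eqref{S} almost everywhere.

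If all $\nabla f_i$ are Lipschitz, then \eqref{S} is a first-order equation for $(x,\dot x,\lambda)$. Its right-hand side is measurable in $t$ and globally Lipschitz in the state, with locally bounded coefficients. Every initial condition then determines a unique solution by \cite[Proposition 6.2.1]{Ha}, as in \cite[Theorem 3.1]{SZT}. For nonsmooth $f_i$ we make no existence claim, and our theorems apply to every solution.

Fix a solution and set
\[
r=Ax-b,\qquad\mu=\lambda-\lambda^*-\delta\beta_0r,\qquad\rho=1+\delta\beta_0,\qquad\tau=\frac{\delta\dot\beta_0}{\beta_0},\qquad\kappa=(1-\tau)\beta_0 .
\]
Then $\dot\mu=\kappa r$ and $\dot\rho=\tau\beta_0$. Define the potential
\[
P_t(u)=F(u)+R(t,u)+\ip{\mu(t)}{Au-b}+\frac{\rho(t)}2\|Au-b\|^2 .
\]
It satisfies $P_t(x^*)=0$, and the primal equations say that
\[
\zeta:=-\Big(\frac{\ddot x_i+\gamma_i\dot x_i}{\beta_i}\Big)_i\in\partial P_t(x).
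\]
Let $Mu=(u_i/\beta_i)_i$ and $\ip uv_M=\ip{Mu}v$, with associated norm $\|\cdot\|_M$. For a locally Lipschitz curve $\xi$ in $\mathcal X$, put
\[
K=\tfrac12\|\dot x\|_M^2,\qquad J_\xi=\ip{\dot x}{x-\xi}_M .
\]
We write $J_*$ for $J_\xi$ with $\xi\equiv x^*$.

\begin{lemma}\label{Len}
We have
\begin{align}
\frac d{dt}\big(K+P_t(x)\big)&\le-2\gamma_*K+\Big(\kappa+\frac{\dot\rho}2\Big)\|r\|^2+\partial_tR(t,x),\label{en}\\
\dot J_\xi&\le2K-\ip\zeta{x-\xi}-\ip{\dot x}{\dot\xi}_M+C\sqrt K\,\|x-\xi\|_M,\label{vir}\\
\dot J_*&\le2K-P_t(x)+C\sqrt K\,\|x-x^*\|_M,\label{vir*}
\end{align}
where $C$ does not depend on $\xi$.
\end{lemma}

\begin{proof}
Along $x$, the equation provides a selection of $\partial F$ in $L^2_{\rm loc}$. By the chain rule \cite[Lemma 3.3]{Br}, $F(x(\cdot))$ is locally absolutely continuous and its derivative is the inner product of this selection with $\dot x$. Therefore
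\[
\frac d{dt}P_t(x)=\ip\zeta{\dot x}+\Big(\kappa+\frac{\dot\rho}2\Big)\|r\|^2+\partial_tR(t,x).
\]
Direct differentiation gives
\begin{align*}
\dot K&=-\ip\zeta{\dot x}-\sum_i\Big(\gamma_i+\frac{\dot\beta_i}{2\beta_i}\Big)\frac{\|\dot x_i\|^2}{\beta_i},\\
\dot J_\xi&=2K-\ip\zeta{x-\xi}-\ip{\dot x}{\dot\xi}_M-\sum_i\Big(\gamma_i+\frac{\dot\beta_i}{\beta_i}\Big)\frac{\ip{\dot x_i}{x_i-\xi_i}}{\beta_i}.
\end{align*}
Now (H1) yields \eqref{en} and \eqref{vir}. For \eqref{vir*}, use $\ip\zeta{x-x^*}\ge P_t(x)-P_t(x^*)$.
\end{proof}

From now on we fix constants $1/\delta<a<a'<\gamma_*$.

\begin{lemma}\label{Lalg}
There is $c>0$ such that, for all $r,s\in\mathcal Z$,
\[
Q(r,s):=\Big(\kappa+\frac{\dot\rho}2\Big)\|r\|^2-2\kappa\ip rs-\dot\rho\|s\|^2\le a\delta\beta_0\|r-s\|^2-c\beta_0\big(\|r\|^2+\|s\|^2\big).
\]
\end{lemma}

\begin{proof}
Expanding the squares, we find
\[
a\delta\|r-s\|^2-\frac{Q(r,s)}{\beta_0}=(a\delta-1)\|r-s\|^2+(1-\tau)\|s\|^2+\frac\tau2\|r-2s\|^2 .
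\]
The $2\times2$ matrix of this form is positive definite for every $\tau\in[0,1]$. It is therefore uniformly positive definite on a neighborhood of $[0,1]$, and (H2) applies.
\end{proof}

\section{Strong Convergence Results}

Throughout this section, \eqref{P} has a saddle point and (H1)--(H3) hold. We begin with arbitrary operators and objectives.

\begin{theorem}\label{T1}
Suppose that $t^\alpha\beta_0(t)\epsilon(t)$ is eventually nondecreasing for some $\alpha<1$, and that
\begin{equation}\label{fast}
\lim_{t\to+\infty}\frac{\beta_i(t)\epsilon(t)}{\min\{1,\beta_0(t)\}}=+\infty,\qquad 1\le i\le m .
\end{equation}
Then every solution of \eqref{S} satisfies $\|x(t)-x^*\|\to0$. Moreover,
\[
\|Ax(t)-b\|=o\left(\sqrt{\frac{\epsilon(t)}{1+\beta_0(t)}}\right),\qquad\mathcal G(x(t))=o\big(\sqrt t\,\epsilon(t)\big).
\]
\end{theorem}

\begin{proof}
Put $h=\delta\beta_0/\rho\in(0,1)$. This function is comparable to $\min\{1,\beta_0\}$, and $|\dot h|\le Ch$. Since $\alpha<1$, we have $t\beta_0\epsilon\to+\infty$, and so $t\beta_0\to+\infty$. Together with \eqref{fast}, this gives
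\begin{equation}\label{mass}
th\to+\infty,\qquad h\|u\|_M^2\le o(1)\,\epsilon\|u\|^2\quad\text{uniformly in }u .
\end{equation}

\emph{Step 1: the energy.} Let $\xi(t)$ be the minimizer of $P_t$, and set
\[
s=A\xi-b,\qquad\Delta=P_t(x)-P_t(\xi),\qquad G=P_t(x^*)-P_t(\xi)=-P_t(\xi).
\]
The function $P_t-\frac\epsilon2\|\cdot\|^2-\frac\rho2\|A\cdot\|^2$ is convex. Hence
\begin{gather}
\Delta\ge\tfrac\epsilon2\|x-\xi\|^2+\tfrac\rho2\|r-s\|^2,\qquad G\ge\tfrac\epsilon2\|\xi-x^*\|^2+\tfrac\rho2\|s\|^2,\label{coer}\\
\ip\zeta{x-\xi}\ge\max\big\{\Delta,\ \rho\|r-s\|^2\big\}.\label{mono}
\end{gather}
Define
\[
W=K+\Delta+G+a'hJ_\xi,\qquad D=K+h\Delta+\beta_0\big(\|r\|^2+\|s\|^2\big).
\]
By \eqref{mass} and \eqref{coer},
\begin{equation}\label{cross}
h|J_\xi|\le h\sqrt{2K}\,\|x-\xi\|_M\le o(1)(K+h\Delta).
\end{equation}
Consequently $W=(1+o(1))(K+\Delta+G)$, and
\begin{equation}\label{Wc}
\epsilon\|x-x^*\|^2+\epsilon\|\xi-x^*\|^2+\rho\|r\|^2\le CW .
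\end{equation}

We apply Lemma~\ref{Lmin}, with $g=-\mathcal E\xi-A^*(\mu+\rho s)$. It gives
\[
\dot G=-\partial_tR(t,\xi)-\kappa\ip rs-\tfrac{\dot\rho}2\|s\|^2,\qquad
\ip{\dot{\mathcal E}\xi+\mathcal E\dot\xi}{\dot\xi}+\ip{\kappa r+\dot\rho s+\rho\dot s}{\dot s}\le0 .
\]
Since $|\kappa|+|\dot\rho|\le C\beta_0\le C\rho$, the second relation and Young's inequality imply
\[
\epsilon\|\dot\xi\|^2\le CD+C\epsilon\|\xi\|^2/t^2.
\]
By \eqref{mass} and \eqref{Wc}, it follows that
\begin{equation}\label{cross2}
h\,|\ip{\dot x}{\dot\xi}_M|\le o(1)\Big(D+\frac{W+\epsilon}{t^2}\Big).
\end{equation}
Because $\Delta+G=P_t(x)+2G$, the formula for $\dot G$, together with \eqref{en}, \eqref{Rt} and \eqref{Wc}, yields
\[
\frac d{dt}(K+\Delta+G)\le-2\gamma_*K+Q(r,s)+\frac Ct\big(W+\sqrt{\epsilon W}\big).
\]
Next, recall that $h\rho=\delta\beta_0$. From \eqref{vir}, \eqref{mono}, \eqref{cross} and \eqref{cross2} we get
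\[
\frac d{dt}(a'hJ_\xi)\le2a'K-a\delta\beta_0\|r-s\|^2-(a'-a)h\Delta+o(1)\Big(D+\frac{W+\epsilon}{t^2}\Big).
\]
Introduce the normalized quantities
\[
w=\frac W\epsilon,\qquad d=\frac{tD}\epsilon,\qquad n=\frac{\|\mu\|^2}{2t\beta_0\epsilon}.
\]
Adding the last two inequalities and using Lemma~\ref{Lalg} and (H3), we obtain
\begin{equation}\label{w1}
t\dot w\le-cd+C(w+\sqrt w)+o(1).
\end{equation}

\emph{Step 2: control of $w$ by the multiplier.} By the definitions of $n$ and $d$,
\begin{equation}\label{nd}
\|\mu\|\max\{\|r\|,\|s\|\}\le\epsilon\sqrt{2nd}.
\end{equation}
Since $\rho\ge1$ and $F\ge0$, Lemma~\ref{Ltik} gives
\begin{equation}\label{Plow}
P_t(u)\ge\ip\mu{Au-b}-o(\epsilon)\qquad\text{uniformly in }u .
\end{equation}
Taking $u=\xi$, we find $G/\epsilon\le\sqrt{2nd}+o(1)$. Also $(K+\Delta)/\epsilon\le d/(th)=o(1)d$. Thus
\begin{equation}\label{w2}
w\le C\sqrt{nd}+o(1)(1+d).
\end{equation}
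Let $\eta\in(0,1]$. In \eqref{w1}, use $C(w+\sqrt w)\le-w+\eta+C_\eta w$, and estimate the last term by \eqref{w2} and Young's inequality. With a new constant $C_\eta$, we obtain
\begin{equation}\label{w3}
t\dot w\le-w-\frac c2\,d+C_\eta n+2\eta
\end{equation}
beyond a time that depends on $\eta$.

\emph{Step 3: $n$ tends to zero.} Put $\ell=1+t\dot\beta_0/\beta_0+t\dot\epsilon/\epsilon$. By hypothesis $\ell\ge1-\alpha$, and then (H3) gives $t|\tau|\le C\ell$. Since $\tau$ is bounded, $\tau^2/\ell\le C/t$. Using \eqref{nd} and $|\tau|\sqrt{2nd}\le\ell n/2+\tau^2d/\ell$, we get
\[
t\dot n=(1-\tau)\frac{\ip\mu r}\epsilon-\ell n\le\frac{\ip\mu r}\epsilon-\frac{1-\alpha}2\,n+\frac Ct\,d .
\]
Let $j=J_*/(t\epsilon)$. By \eqref{mass} and \eqref{Wc}, we have $\|x-x^*\|_M^2\le o(t\epsilon)w$. Moreover $K\le\epsilon d/t$ and $K\le C\epsilon w$. Therefore
\[
\sqrt K\,\|x-x^*\|_M\le o(\epsilon)\sqrt{dw},\qquad|j|\le o(1)w .
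\]
Hence \eqref{vir*} and \eqref{Plow} imply
\[
t\dot j\le\frac{\dot J_*}{\epsilon}+C|j|\le-\frac{\ip\mu r}\epsilon+o(1)(1+d+w).
\]
The terms $\ip\mu r$ cancel in the sum. With $c_*=\min\{(1-\alpha)/4,1/2\}$, we conclude that
\begin{equation}\label{n1}
t(\dot n+\dot j)\le-2c_*n+o(1)(1+d+w).
\end{equation}

Let $C_1$ be the constant in \eqref{w3} for $\eta=1$. Fix $0<\theta\le c_*/C_1$ and set $Y=n+j+\theta w$. For large $t$ we have $n\le Y\le n+\frac32\theta w$. By \eqref{w3} and \eqref{n1},
\[
t\dot Y\le-c_*n-\tfrac34\theta w+3\theta\le-c_*Y+3\theta .
\]
Thus $\limsup n\le3\theta/c_*$ by \eqref{gron}. Since $\theta$ can be arbitrarily small, $n\to0$.

\emph{Step 4: conclusion.} Now \eqref{w3} and \eqref{gron} give $\limsup w\le2\eta$ for every $\eta\in(0,1]$. Hence $W=o(\epsilon)$, and \eqref{Wc} gives the strong convergence and the feasibility rate. In particular $R(t,x)=o(\epsilon)$. Finally,
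\[
\mathcal G(x)\le P_t(x)-R(t,x)-\ip\mu r\le\Delta+o(\epsilon)+o\big(\sqrt{t\beta_0\epsilon}\,\sqrt{\epsilon/\rho}\big)=o(\sqrt t\,\epsilon).\qedhere
\]
\end{proof}

\begin{remark}
Consider the synchronized system \eqref{SZT} with $\gamma\delta>1$, $\beta=t^p$, $\epsilon=c_0t^{-\nu}$ and $0<\nu<p$. Theorem~\ref{T1} gives the full limit in place of the lower limit in \cite[Theorem 5.1]{SZT}. It also gives the gap $o(t^{1/2-\nu})$, where \cite[Theorem 4.5]{SZT} gives $\mathcal O(t^{1-\nu})$ for $\nu>1$.

For general coefficients we do not need $\epsilon$ to be integrable or monotone. Unlike \cite{SZT}, we do need $\gamma\delta>1$, the derivative bound in (H3), and the monotonicity of $t^\alpha\beta_0\epsilon$.
\end{remark}

\begin{remark}
Suppose that block $i$ integrates its equation in \eqref{SZT} in a private time $T_i(t)$, while reading $\epsilon$ and the coupling terms at time $t$. In the common time its coefficients are
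\[
\gamma_i=\gamma\dot T_i-\frac{\ddot T_i}{\dot T_i},\qquad\beta_i=\dot T_i^{\,2}\beta(T_i).
\]
If $0\le\dot\beta\le\beta/\delta$, then $\gamma_i+\dot\beta_i/(2\beta_i)\ge\gamma\dot T_i$. Thus (H1) holds whenever $\gamma\delta>1$, $\dot T_i\ge1$, and $\dot T_i,\ddot T_i$ are bounded, however large the bounds are.

Growing scalings are not required either. With $\beta_0=t^{-1/2}$ and $\epsilon_i=t^{-\nu}$, $0<\nu<1/2$, Theorem~\ref{T1} covers all block coefficients that satisfy (H1) and $\inf\beta_i>0$.
\end{remark}

We next show that a factor $t$ is gained when the smooth blocks control the multiplier.

\begin{theorem}\label{T2}
Let $I\subset\{1,\dots,m\}$ be such that $f_i$ has a Lipschitz gradient on $\mathcal X_i$ for $i\in I$. Suppose that $\ran A$ is closed and equals $\sum_{i\in I}\ran A_i$, and that
\[
\beta_0(t)\to+\infty,\qquad\inf_t\beta_i(t)>0,\qquad t\beta_i(t)\epsilon(t)\to+\infty\quad(1\le i\le m).
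\]
Then every solution of \eqref{S} satisfies $\|x(t)-x^*\|\to0$. Moreover,
\[
\|Ax(t)-b\|=o\left(\sqrt{\frac{\epsilon(t)}{\beta_0(t)}}\right),\qquad\mathcal G(x(t))=o(\epsilon(t)).
\]
\end{theorem}

\begin{proof}
Adding an element of $\ker A^*$ to $\lambda^*$ does not change $F$. We may therefore assume that $\mu(t_0)\in\ran A$, and then $\mu(t)\in\ran A$ for all $t$. The closed range theorem and the hypotheses on $\beta_i$ give
\begin{gather}
\|z\|^2\le C\sum_{i\in I}\|A_i^*z\|^2\qquad(z\in\ran A),\label{cr}\\
\|Mu\|+\|\dot Mu\|\le C\|u\|_M,\qquad\|u\|_M^2\le o(t\epsilon)\|u\|^2\qquad(u\in\mathcal X).\label{mass2}
\end{gather}
Let $L>0$ be a common Lipschitz constant of the $\nabla f_i$, $i\in I$. Let $N\ge1$ be a constant to be fixed below. Until it is fixed, $c$ and $C$ do not depend on $N$, whereas $C_N$ and the $o(1)$ terms may.

Let $\xi(t)$ minimize $u\mapsto P_t(u)+\frac N2\|u-x(t)\|_M^2$, and put
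\[
e=x-\xi,\qquad s=A\xi-b,\qquad z=\mu+\rho s\in\ran A .
\]
The optimality condition is $NMe\in\partial P_t(\xi)$, that is,
\begin{equation}\label{opt}
g+\mathcal E\xi+A^*z=NMe,\qquad g\in\partial F(\xi).
\end{equation}
In this proof we set
\begin{align*}
U&=K+P_t(x)+\rho\|s\|^2+aJ_\xi,\\
D&=K+N\|e\|_M^2+\beta_0\big(\|r\|^2+\|s\|^2\big),\qquad\Theta=D+\epsilon\|\xi\|^2/t^2,\\
V&=D+F(x)+F(\xi)+\epsilon\|x-x^*\|^2+\epsilon\|\xi-x^*\|^2 .
\end{align*}

\emph{Step 1: the motion of $\xi$.} By Lemma~\ref{Lmin} we may differentiate \eqref{opt}:
\begin{equation}\label{dopt}
\dot g+\dot{\mathcal E}\xi+\mathcal E\dot\xi+A^*\dot z=N\dot Me+NM(\dot x-\dot\xi),\qquad\dot z=\kappa r+\dot\rho s+\rho\dot s .
\end{equation}
Take the inner product with $\dot\xi$. Lemma~\ref{Lmin} and (H1)--(H3) give
\begin{align*}
&\frac1L\sum_{i\in I}\|\dot g_i\|^2+\epsilon\|\dot\xi\|^2+\rho\|\dot s\|^2+N\|\dot\xi\|_M^2\\
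&\qquad\le N\ip{\dot x}{\dot\xi}_M+CN\|e\|_M\|\dot\xi\|_M+C\beta_0(\|r\|+\|s\|)\|\dot s\|+\frac{C\epsilon}t\|\xi\|\|\dot\xi\| .
\end{align*}
By Young's inequality,
\[
\frac1L\sum_{i\in I}\|\dot g_i\|^2+\frac\epsilon2\|\dot\xi\|^2+\frac N2\|\dot\xi\|_M^2\le N\ip{\dot x}{\dot\xi}_M+C\Theta .
\]
This has two consequences:
\begin{equation}\label{two}
-\ip{\dot x}{\dot\xi}_M\le\frac CN\Theta,\qquad\sum_{i\in I}\|\dot g_i\|^2+\epsilon\|\dot\xi\|^2+\|\dot\xi\|_M^2\le C_N\Theta .
\end{equation}
The components $i\in I$ of \eqref{dopt}, combined with \eqref{cr}, \eqref{mass2} and \eqref{two}, yield $\|\dot z\|^2\le C_N\Theta$. Since $\|s\|^2\le\Theta/\beta_0$ and $\beta_0\to+\infty$, we obtain
\begin{equation}\label{ds}
\frac d{dt}\big(\rho\|s\|^2\big)=-2\kappa\ip rs-\dot\rho\|s\|^2+2\ip s{\dot z}\le-2\kappa\ip rs-\dot\rho\|s\|^2+o(1)\Theta .
\end{equation}

\emph{Step 2: the derivative of $U$.} As $\zeta\in\partial P_t(x)$ and $NMe\in\partial P_t(\xi)$, we have
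\[
\ip\zeta e\ge\rho\|r-s\|^2+N\|e\|_M^2 .
\]
Also $\sqrt{2K}\,\|e\|_M\le N^{-1/2}D$. Hence \eqref{vir} and \eqref{two} give
\[
\dot J_\xi\le2K-\delta\beta_0\|r-s\|^2-N\|e\|_M^2+CN^{-1/2}\Theta .
\]
Multiply this by $a$, add \eqref{en} and \eqref{ds}, and apply Lemma~\ref{Lalg}. The result is
\begin{equation}\label{U1}
\dot U\le-cD+\big(CN^{-1/2}+o(1)\big)\Theta+\partial_tR(t,x).
\end{equation}

\emph{Step 3: a lower bound for $U$.} Substituting $\mu=z-\rho s$, and using $P_t(x)\ge P_t(\xi)+N\|e\|_M^2$ in the second line, we find
\begin{align*}
P_t(x)+\rho\|s\|^2&=F(x)+R(t,x)+\ip zr+\tfrac\rho2\|r-s\|^2+\tfrac\rho2\|s\|^2,\\
P_t(x)+\rho\|s\|^2&\ge F(\xi)+R(t,\xi)+\ip zs+\tfrac\rho2\|s\|^2+N\|e\|_M^2 .
\end{align*}
Average these relations, use $\frac12\|r-s\|^2+\|s\|^2\ge\frac14(\|r\|^2+\|s\|^2)$, and apply Lemma~\ref{Ltik} at $x$ and at $\xi$. Since $|J_\xi|\le N^{-1/2}D$, we get
\[
U\ge(c-aN^{-1/2})V-o(\epsilon)-\|z\|(\|r\|+\|s\|).
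\]
By \eqref{opt}, \eqref{cr} and the last inequality of Lemma~\ref{Lmin}, we have $\|z\|^2\le C_N(V+\epsilon)$. Since $\|r\|^2+\|s\|^2\le V/\beta_0$, the last term above is $o(1)(V+\epsilon)$.

We now fix $N$ sufficiently large. The preceding estimate, together with \eqref{U1} and \eqref{Rt}, gives
\begin{equation}\label{U2}
cV-o(\epsilon)\le U\le P_t(x)+CD,\qquad\dot U\le-cD+\frac Ct(V+\epsilon).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{mass2}, $\sqrt K\,\|x-x^*\|_M\le o(1)\sqrt{tDV}$. Thus $|J_*|/t\le o(1)V$, and \eqref{vir*} and \eqref{U2} imply
\[
\frac d{dt}\frac{J_*}t\le-\frac Ut+o(1)\Big(D+\frac Vt\Big).
\]
For every fixed $\theta>0$ we therefore have, for large $t$,
\[
\frac d{dt}\Big(U+\frac{\theta J_*}t\Big)\le-\frac\theta tU+\frac Ct(V+\epsilon),
\]
with $C$ independent of $\theta$. Set $y=1+(U+\theta J_*/t)/\epsilon$. By \eqref{U2}, $V+\epsilon\le C(U+\epsilon)$. Hence $y=(1+o(1))(1+U/\epsilon)$ and $y\ge1/2$. Using (H3), we obtain
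\[
t\dot y\le\theta-(\theta-C_2)y,
\]
where $C_2$ is independent of $\theta$. By \eqref{gron},
\[
\limsup_{t\to+\infty}\Big(1+\frac U\epsilon\Big)\le\frac\theta{\theta-C_2}\qquad\text{for every }\theta>C_2.
\]
Letting $\theta\to+\infty$ and using \eqref{U2}, we get $V=o(\epsilon)$. All the assertions follow from the definition of $V$.
\end{proof}

\begin{remark}
Theorem~\ref{T2} applies to the ``smooth+nonsmooth'' problems of \cite{SZT} whenever the operator of the smooth block is onto. An example is $\min f_1(x_1)+f_2(x_2)$ subject to $x_1=Bx_2$, with $\nabla f_1$ Lipschitz. The dual scaling may tend to infinity arbitrarily slowly, and need not be related to $\epsilon$ or to any $\beta_i$.
\end{remark}

\section{Sharpness of the Conditions}

We first show that \eqref{fast} cannot be weakened among power laws for any operator with non-closed range. We write $q_-=\max\{0,-q\}$.

\begin{theorem}\label{T3}
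Suppose that $\ran A$ is not closed, and take $f=0$ and $b=0$. Let $p\ge0$, $q>-1$, $(p,q)\ne(0,0)$, and
\[
\gamma_i\equiv\gamma>1/\delta,\qquad\beta_0=t^q,\qquad\epsilon_i=\epsilon=c_0t^{-\nu},\qquad c_0>0,\quad\nu\ge p+q_- .
\]
For every $\eta\in(0,1/2]$ there are $\bar\beta>0$ and a smooth function $\phi$ with $|\phi-1|\le\eta$ and $|\dot\phi|\le\eta$ such that \eqref{S}, with $\beta_i=\bar\beta\,t^p\phi(t)$ for all $i$, has a solution satisfying
\[
\limsup_{t\to+\infty}\frac{\ln\|x(t)\|}{t^{1-q_-}}>0 .
\]
If $\nu>p+q_-$, one can take $\bar\beta=1$. If $\eta<\gamma-1/\delta$, these coefficients satisfy {\rm(H1)--(H3)}.
\end{theorem}

\begin{proof}
The last assertion follows from $|\dot\phi/\phi|\le2\eta$. Let $k(t)=t^{-q_-}$, and let $\theta>0$ be small. Below, $c$, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $\gamma,\delta,p,q$. Since $q_-<1$ and $\nu\ge p+q_-$, we can choose $\bar\beta>0$ and $t_1\ge\max\{1,t_0\}$ such that
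\begin{equation}\label{small}
\frac{\bar\beta t^p\epsilon(t)}\gamma+\frac1t\le\theta^2k(t)\qquad(t\ge t_1).
\end{equation}
If $\nu>p+q_-$, this is possible with $\bar\beta=1$.

\emph{Step 1: reduction to scalar equations.} Take $\lambda^*=0$ and the data $x(t_1)=u$, $\dot x(t_1)=0$, $\mu(t_1)=0$. The system is linear, so the solution is defined on all of $[t_0,+\infty)$. The pair $(x,A^*\mu)$ satisfies a closed system whose coefficients are functions of $|A|=(A^*A)^{1/2}$. By the continuous functional calculus, $x(t)=X(t,|A|)u$, where $X(\cdot,\sigma)$ solves
\[
\ddot X+\gamma\dot X+\bar\beta t^p\phi\,\big(\sigma\Lambda+(\rho\sigma^2+\epsilon)X\big)=0,\qquad\dot\Lambda=\kappa\sigma X,
\]
with $(X,\dot X,\Lambda)=(1,0,0)$ at $t_1$. Moreover, $\|X(t,|A|)\|\ge|X(t,\sigma)|$ for every $\sigma$ in the spectrum of $|A|$.

For $\sigma>0$, set
\[
\omega=\sigma\sqrt{\frac{\bar\beta t^{p+q}}\gamma},\quad\Gamma=\frac{\bar\beta t^p(\rho\sigma^2+\epsilon)}\gamma,\quad v=\frac{\dot X}\gamma,\quad z=X+v,\quad y=\Lambda\sqrt{\frac{\bar\beta t^{p-q}}\gamma}.
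\]
Then
\begin{equation}\label{mode}
\dot z=-\phi(\omega y+\Gamma X),\qquad\dot y=\omega\Big(1-\frac{\delta q}t\Big)X+\frac{p-q}{2t}\,y,\qquad\dot v=\dot z-\gamma v .
\end{equation}
The ratio $\omega/k$ is a positive multiple of $\sigma t^{(p+|q|)/2}$. Define $T=T(\sigma)$ by $\omega(T)=\theta k(T)$, so that $T\to+\infty$ as $\sigma\to0$. We have $\bar\beta t^p\rho\sigma^2/\gamma=\omega^2(t^{-q}+\delta)\le(1+\delta)\omega^2/k$. Therefore \eqref{small} gives
\begin{equation}\label{sizes}
\omega\le\theta k,\quad\Gamma+1/t\le C\theta^2k\quad\text{on }[t_1,T],\qquad\omega\ge c\theta k\quad\text{on }[T/4,T].
\end{equation}

\emph{Step 2: an invariant cone.} Let $\phi$ be any continuous function with values in $[1/2,3/2]$, and write $(z,y)=Z(\cos\vartheta,\sin\vartheta)$. We claim that, for small $\theta$,
\begin{equation}\label{cone}
Z>0,\qquad|v|\le\frac{4\theta k}\gamma Z\le\frac Z2\qquad\text{on }[t_1,T].
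\end{equation}
At $t_1$ we have $Z=1$ and $v=0$. As long as \eqref{cone} holds, \eqref{mode} and \eqref{sizes} give
\[
\dot z=-\phi\omega y+\mathcal O(\theta^2k)Z,\qquad\dot y=\omega z+\mathcal O(\theta^2k)Z .
\]
Hence $|\dot z|\le2\theta kZ$ and $|\dot Z|\le C\theta Z$, so $Z$ cannot vanish. At a point where $|v|=4\theta kZ/\gamma$,
\[
\frac d{dt}|v|\le-2\theta kZ<-C\theta^2kZ\le\frac d{dt}\frac{4\theta kZ}\gamma .
\]
This proves the claim. In polar coordinates we obtain
\begin{equation}\label{polar}
\frac{\dot Z}Z=\frac{1-\phi}2\,\omega\sin2\vartheta+\mathcal O(\theta^2k),\qquad\dot\vartheta=\omega(\cos^2\vartheta+\phi\sin^2\vartheta)+\mathcal O(\theta^2k).
\end{equation}
In particular, if $T\ge4t_1$ and $\theta$ is small, then $\omega/4\le\dot\vartheta\le2\omega$ on $[T/4,T]$.

\emph{Step 3: construction of $\phi$.} Since $\ran A$ is not closed, the spectrum of $|A|$ contains a positive sequence $\sigma_n\to0$. Put $T_n=T(\sigma_n)$ for $n\ge1$ and $T_0=t_1$. After passing to a subsequence, we may assume that
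\[
T_n>4T_{n-1},\qquad T_{n-1}=o\big(T_n^{1-q_-}\big).
\]
Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(1/4,1)$ and equal to $1$ on $[1/3,1/2]$. Outside the intervals $[T_n/4,T_n]$, set $\phi=1$.

Suppose that $\phi$ has been defined up to time $T_n/4$. Continue the solution of \eqref{mode} with $\sigma=\sigma_n$ over $[T_n/4,T_n]$ by the rule
\[
\phi(t)=1-\eta\,\chi(t/T_n)\sin2\vartheta(t).
\]
This is a smooth differential equation in the region $Z>0$. By Step 2, its solution stays in a compact part of that region up to time $T_n$. The rule thus defines $\phi$ as a smooth function of $t$ alone, which we then use for every value of $\sigma$. We have $|\phi-1|\le\eta$, and $|\dot\phi|\le C\eta\theta\le\eta$ for small $\theta$.

\emph{Step 4: growth.} Let $\sigma=\sigma_n$. The term $\frac12(1-\phi)\omega\sin2\vartheta$ in \eqref{polar} is at least $-\theta$ on $[t_1,T_{n-1}]$ and is nonnegative on $[T_{n-1},T_n]$. Hence, for $t\in[T_n/2,T_n]$,
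\begin{align*}
\ln Z(t)&\ge\frac\eta4\int_{T_n/3}^{T_n/2}\dot\vartheta\sin^22\vartheta-\theta T_{n-1}-C\theta^2\int_{t_1}^{T_n}k\\
&\ge\big(c\eta\theta-C\theta^2-o(1)\big)T_n^{1-q_-}.
\end{align*}
We take $\theta$ so small that $c\eta\theta-C\theta^2>0$. For large $n$, the angle $\vartheta$ increases by more than $\pi$ on $[T_n/2,T_n]$. So this interval contains a time $t_n'$ at which $y=0$, and there $|X|\ge Z/2$ by \eqref{cone}. Consequently, for some $c_1>0$ and all large $n$,
\[
\|X(t_n',|A|)\|\ge\exp\big(2c_1T_n^{1-q_-}\big).
\]
By the uniform boundedness principle, there is $u\in\mathcal X$ for which the sequence $\exp(-c_1T_n^{1-q_-})\|x(t_n')\|$ is unbounded. This proves the theorem.
\end{proof}

\begin{remark}
Let $q=p>0$ and $\nu>p$. With $\phi\equiv1$ and $\bar\beta=1$, the system is \eqref{SZT} and all trajectories of this example are bounded, because the energy of \cite[Theorem 4.1]{SZT} is eventually nonincreasing when $x^*=0$. The exponential divergence is therefore caused by the perturbation $\phi$ alone. If $m=2$ and $A_1=0$, only the second equation of \eqref{SZT} needs to be perturbed. The proof uses only the upper bound \eqref{small} on $\epsilon\ge0$, so it also applies to the unregularized system.
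\end{remark}

We can now describe the power-law case. Fix $A$, $p\ge0$, $\beta_0=t^q$ and $\epsilon_i=c_0t^{-\nu}$ with $c_0,\nu>0$. We say that \emph{selection is robust} if every primal trajectory of \eqref{S} converges strongly to the minimal norm solution, for all choices of the following data:
\begin{itemize}
\item convex $f_i$ with Lipschitz gradients, and $b\in\mathcal Z$, such that \eqref{P} has a saddle point;
\item coefficients $\gamma_i,\beta_i$ satisfying (H1) and $\liminf_{t\to+\infty} t^{-p}\beta_i(t)>0$.
\end{itemize}

\begin{corollary}\label{C}
\begin{enumerate}
\item[{\rm(i)}] Let $\ran A$ be non-closed and $q=p>0$. Selection is robust if and only if $\nu<p$.
\item[{\rm(ii)}] Let $\ran A$ be non-closed, $(p,q)\ne(0,0)$ and $\nu<q+1$. Selection is robust if and only if $\nu<p+q_-$.
\item[{\rm(iii)}] Let $\ran A$ be closed and $q>0$. Selection is robust if $\nu<p+1$. It is not robust if $\nu>p+1$ and $\ker A\ne\{0\}$.
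\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{T1}, with $\alpha=\nu-q$, and from Theorem~\ref{T3}. The first statement of (iii) follows from Theorem~\ref{T2}.

For the second, take $f=0$, $b=0$, $\gamma_i\equiv\gamma>1/\delta$, $\beta_i=t^p$ and $0\ne u\in\ker A$. Then $(x,\lambda)=(Xu,0)$ is a solution provided that
\[
\dot X=\gamma(z-X),\qquad\dot z=-c_0t^{p-\nu}X/\gamma .
\]
Choose $t_1\ge t_0$ with $\int_{t_1}^{+\infty}c_0t^{p-\nu}dt<\gamma/2$, and prescribe $X(t_1)=z(t_1)=1$. For $t\ge t_1$, the value $X(t)$ is a weighted average of the values of $z$ on $[t_1,t]$. A continuation argument therefore keeps both $z$ and $X$ in $(1/2,1]$. Hence $x(t)$ does not tend to $x^*=0$.
\end{proof}

Finally, we show that the comparability of the Tikhonov parameters in (H3) cannot be dropped, even when all time scalings coincide.

\begin{example}\label{Ex}
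Let $x_1\in\mathbb R$, $x_2=(y_1,y_2)\in\mathbb R^2$ and $H=\{(y_1,y_2):y_1\ge e^{-y_2}\}$. Consider
\[
\min\ \tfrac12\operatorname{dist}(x_2,H)^2\qquad\text{s.t.}\qquad x_1-y_1=0 .
\]
The objective is convex with Lipschitz gradient, and $\lambda^*=0$ is a multiplier. Take
\[
\gamma_i\equiv\gamma>1/\delta,\qquad\beta_0=\beta_1=\beta_2=\beta=t^p,\qquad\epsilon_i=t^{-\nu_i},\qquad0<\nu_1<\nu_2<p .
\]
Both blocks satisfy \eqref{key}. Nevertheless, every primal trajectory is unbounded.

Suppose instead that $\|x(t)\|\le B$ for all $t$. Every solution of the optimization problem in this ball has first coordinate at least $e^{-B}$. Choose $x^\circ\in S$ with $0<x_1^\circ<e^{-B}$, and set
\[
\Psi(t,u)=\mathcal G(u)+\frac12\sum_i\epsilon_i(t)\big(\|u_i\|^2-\|x_i^\circ\|^2\big).
\]
By compactness, there is $c>0$ such that every $u$ in the ball satisfies $\mathcal G(u)\ge c$ or $u_1^2-(x_1^\circ)^2\ge c$. Since $\epsilon_2=o(\epsilon_1)$, it follows that $\Psi(t,x(t))\ge c\epsilon_1/4$ for large $t$. The energy
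\[
E=\beta\Psi(t,x)+\frac12\Big\|\dot x+\frac{x-x^\circ}\delta\Big\|^2+\frac{\gamma\delta-1}{2\delta^2}\|x-x^\circ\|^2+\frac{|\lambda|^2}{2\delta},
\]
adapted from \cite{SZT}, is thus eventually nonnegative. On the other hand, $\Psi(t,\cdot)$ is convex and vanishes at $x^\circ$. Hence, for some $c'>0$ and all large $t$,
\begin{align*}
\dot E&=\dot\beta\Psi+\beta\,\partial_t\Psi-\frac\beta\delta\ip{\nabla\Psi}{x-x^\circ}-\Big(\gamma-\frac1\delta\Big)\|\dot x\|^2\\
&\le\Big(\dot\beta-\frac\beta\delta\Big)\Psi+\frac{C\beta\epsilon_1}t\le-c'\beta\epsilon_1 .
\end{align*}
So $E\to-\infty$, which is a contradiction.
\end{example}

\section{Conclusions}

In a separable primal-dual system, a Tikhonov term does more than select a solution. Under (H1)--(H3) and the growth conditions of Theorem~\ref{T1} or Theorem~\ref{T2}, it allows each block to use its own damping and time scaling without losing strong convergence. For the power laws of Corollary~\ref{C}, the admissible decay of the regularization depends on whether the constraint operator has closed range. When it does not and the nominal scaling is $\beta=t^p$ with $p>0$, the condition $\beta\epsilon\to+\infty$ of \cite{SZT} is necessary and sufficient for robust selection.

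We have not settled the endpoint $\nu=p+1$ in Corollary~\ref{C}(iii), or the limiting damping $\gamma_*=1/\delta$. Our model also assumes that the coupling terms are communicated without delay. It would be of interest to determine the corresponding thresholds for systems with delays and for time discretizations.

\end{document}
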